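# Minimax Rates for Regression with Dependent Size-Biased Data when the Inverse Weight Has Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel regression for size-biased ergodic data has been analysed under a martingale condition and a finite second moment for the inverse weight $1/w$. We determine how far this moment condition can be relaxed. The weight is a known nondecreasing function of the response, the density is Hölder in a scalar covariate, and the conditional densities given the past obey fixed bounds. The martingale condition is kept, and the strong mixing coefficient at lag $q$ is $O(q^{-a})$. We obtain the pointwise minimax rate in probability for every such weight and every $a\ge0$. With two derivatives, the rate $n^{-2/5}$ is attainable exactly when $1/w$ has a moment of order $5/3$ if $a\ge2/3$, and of order $2$ if $a<2/3$. Slow mixing and infinite variance can thus be harmless separately and costly together. For length biased data with $0<a<2/3$, we also find the sharp constant at an interior point, for one-sided error probabilities over a Taylor class.

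## 1 Introduction

Inverse weighting removes a size bias, but it gives the largest weights to the observations that are seen least often. Let $(U,V)$ have density $f(u,y)$, and let $m(u)=\mathbb E(V\mid U=u)$. Suppose that one observes a stationary sequence $(X_i,Y_i)$ with marginal density

$$f_w(u,y)=\frac{\kappa(u)w(y)f(u,y)}{\mu},\tag{1.1}$$

where $w$ is known, $\kappa$ is unknown and $\mu$ is a normalizing constant. The weights $y$, $y^2$ and $y^3$ describe length, area and volume bias.

Regression estimators for independent biased data were studied by Ahmad (1995), Sköld (1999) and Cristóbal and Alcalá (2000). Chaubey, Laïb and Li (2011), cited below as CLL, treat ergodic data. They replace mixing by a martingale condition, their (A5), and report the rate $n^{-2/5}$ of the independent case. Their condition (A4) requires $\mathbb E\,w(Y)^{-2}<\infty$. This fails for length biased exponential lifetimes, and whenever length bias acts on a density that stays positive at $y=0$. Later wavelet results (Chaubey, Chesneau and Shirazi (2013), Chesneau and Shirazi (2014)) also work, to our knowledge, with finite variances.

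Infinite variance and slow mixing have each been studied separately. For independent data, Khan and Tamer (2010) show that small sampling probabilities can slow the estimation of a mean, and Ma and Wang (2020) combine trimming with a bias correction. Gaïffas (2005) gives regression rates under a vanishing design density. For slowly mixing data, the rate $n^{-a/(1+a)}$ appears in the empirical process bounds of Deb and Mukherjee (2024), which use the blocking method of Yu (1994). Local linear estimators are insensitive to dependence in the design (Linke *et al.* (2022)), so one might expect mixing to be irrelevant once the errors are martingale differences.

We show that this expectation fails beyond (A4). Under conditions (C1)–(C4) below, the minimax rate is the larger of two explicit terms. One is the rate for independent data. The other arises from the weight and the mixing rate jointly, and we know of no earlier lower bound of this kind. For twice differentiable densities the consequences are as follows.

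- If $a<2/3$, the second moment in (A4) is necessary for any estimator to reach $n^{-2/5}$ over the class.
- If $a\ge2/3$, it can be lowered to a moment of order $5/3$, and no further.
- For length bias, the rate is $(\log n/n)^{2/5}$ in the first case and $n^{-2/5}$ in the second.

Section 2 defines the estimator and lists the assumptions. Section 3 states the rates and the sharp constant. Section 4 works out the power weights, and Section 5 contains the proofs.

## 2 A Trimmed and Corrected Estimator of the Regression Function

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary and ergodic with values in $[0,1]\times(0,\infty)$. From now on, expectations refer to this observed process. Let $w:(0,\infty)\to(0,\infty)$ be nondecreasing. Write (1.1) as $f_w(u,y)=w(y)p(u,y)$ with $p=\kappa f/\mu$, and let $f_w(u)$ be the density of $X_i$. Then

$$m=\frac{t_1}{t_0},\qquad t_j(u):=\mathbb E\Big(\frac{Y^j}{w(Y)}\,\Big|\,X=u\Big)=\frac{1}{f_w(u)}\int_0^\infty y^jp(u,y)\,dy,\quad j=0,1.\tag{2.1}$$

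Fix a point $x\in[0,1]$, a smoothness $s>0$ and a mixing exponent $a\ge0$. Put $s_0=\lceil s\rceil-1$ and

$$\nu_n=n^{-s/(2s+1)},\qquad \rho_n=n^{-a/(1+a)}.$$

Define $r_n$, $d_n$ and $R_n=\max(r_n,d_n)$ by

$$r_n=\int_0^1\min\Big\{1,\ \big(nr_nw(y)\big)^{-s/(s+1)}\Big\}\,dy,\tag{2.2}$$

$$d_n=\int_0^1\min\Big\{\rho_n,\ \big(nd_n^{1+1/s}w(y)\big)^{-1}\Big\}\,dy.\tag{2.3}$$

Each right side is positive, continuous and nonincreasing in the unknown, so each equation has one solution in $(0,1]$. Dominated convergence gives $R_n\to0$. Also $\nu_n=O(r_n)$, because $w\le w(1)$ on $(0,1]$.

For $\delta\in[0,1]$, split $t_j=t_j^-+t_j^+$ by restricting the integral in (2.1) to $y\le\delta$ and to $y>\delta$.

*Large responses.* Let $K(z)=\frac34(1-z^2)_+$. Define $\hat t_j^+$ as the local polynomial estimator at $x$, with degree $s_0$, kernel $K$ and bandwidth $h$, applied to the variables $Y_i^jw(Y_i)^{-1}I\{Y_i>\delta\}$, $1\le i\le n$.

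*Small responses.* These are rare, so we give each its own wider bandwidth,

$$b(y)=\big(nr_nw(y)\big)^{-1/(s+1)}.$$

Let $K_0$ be bounded, with $\int K_0=1$ and $\int z^lK_0(z)\,dz=0$ for $1\le l\le s_0$. Take it supported in $[0,1/2]$ if $x\le1/2$, and in $[-1/2,0]$ otherwise. Set

$$\hat N_j=\frac1n\sum_{i=1}^n\frac{Y_i^j\,I\{Y_i\le\delta,\ b(Y_i)<1\}}{w(Y_i)b(Y_i)}K_0\Big(\frac{X_i-x}{b(Y_i)}\Big),\qquad \hat t_j^-=\frac{\hat N_j}{\max(\hat f,1/M)}.\tag{2.4}$$

Here $\hat f$ is the kernel estimator of $f_w(x)$ with kernel $K_0$ and bandwidth $n^{-1/(2s+1)}$, and $M$ is the constant of Section 2.1.

The estimator is $\hat m=\hat t_1/\hat t_0$, where $\hat t_j=\hat t_j^++\hat t_j^-$ and

$$h=R_n^{1/s},\qquad \delta=\sup\big\{y\in(0,1]:\ \rho_nnR_n^{1+1/s}w(y)\le1\big\}.\tag{2.5}$$

We take $\sup\emptyset=0$, and any estimator is set to $0$ where it is undefined. If $a>s/(s+1)$, the tuning (2.5) is computed with $a=s/(s+1)$.

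### 2.1 Notation and assumptions

Let $\mathcal F_i=\sigma(Z_j,\ j\le i)$ and $\mathcal G_i=\mathcal F_i\vee\sigma(X_{i+1})$. Let $\alpha(q)$ be the strong mixing coefficient between $\mathcal F_0$ and $\sigma(Z_j,\ j\ge q)$. For $g$ on $[0,1]$, let $|g|_s$ be the largest of $\|g\|_\infty,\dots,\|g^{(s_0)}\|_\infty$ and the Hölder constant of order $s-s_0$ of $g^{(s_0)}$.

Fix an envelope $e\ge0$ with $e=1$ on $(0,1]$ and $\int_1^\infty(y^2+w(y))e(y)\,dy<\infty$. Put $\bar w=\int_0^1w$ and fix $M\ge2\max(\bar w,1/\bar w)$. The class $\mathcal P_a$ consists of the laws satisfying the following conditions.

**(C1)** $|p(\cdot,y)|_s\le Me(y)$ for all $y$, and $\int p(u,y)\,dy\ge1/M$ for all $u$.

**(C2)** Given $\mathcal F_{i-1}$, the pair $Z_i$ has a density at most $Mw(y)e(y)$, and $X_i$ has a density at least $1/M$ on $[0,1]$.

**(C3)** $\mathbb E\big(Y_i^j/w(Y_i)\mid\mathcal G_{i-1}\big)=t_j(X_i)$ a.s., for $j=0,1$.

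**(C4)** $\alpha(q)\le Mq^{-a}$ for all $q\ge1$.

Condition (C1) asks for no smoothness in $y$. Condition (C3) is (A5)(ii)–(iii) of CLL, written with the infinite past. Condition (C2) takes the place of their assumptions on conditional densities and conditional variances, the latter being possibly infinite here. Condition (C4) is void for $a=0$, so $\mathcal P_0$ imposes no mixing.

The symbols $c_0$ and $C$ denote positive constants that may change from line to line and depend on neither $n$ nor the law. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ are uniform over the class considered.

## 3 Main Results

### 3.1 Minimax rate

**Theorem 1.** *Let $x\in[0,1]$, $s>0$ and $a\ge0$, and let $w$ be positive and nondecreasing.*

*(i) Uniformly over $\mathcal P_a$, we have $\hat m-m(x)=O_{\mathbb P}(R_n)$.*

*(ii) There is $c_0>0$ such that, for all $n$ and all estimators $\tilde m_n$ based on $Z_1,\dots,Z_n$,*

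$$\sup_{P\in\mathcal P_a}P\big(|\tilde m_n-m(x)|\ge c_0R_n\big)\ge\frac14.$$

*(iii) For every sequence of estimators and every positive $\epsilon_n\to0$, there is a single $P\in\mathcal P_a$ with*

$$\limsup_{n\to\infty}P\big(|\tilde m_n-m(x)|\ge\epsilon_nR_n\big)\ge\frac14.$$

*For the i.i.d. laws in the class, the same statements hold with $r_n$ in place of $R_n$, the estimator being tuned with $a=s/(s+1)$.*

The next result says when the classical rate $\nu_n$ of Stone (1980) survives.

**Corollary 1.** *(i) If $a\ge s/(s+1)$, then $R_n=O(\nu_n)$ if and only if $\int_0^1w^{-s/(s+1)}<\infty$.*

*(ii) If $0\le a<s/(s+1)$, then $R_n=O(\nu_n)$ if and only if $\int_0^1w^{-1}<\infty$.*

**Remarks.**

1) For $q\ge1$, the moment $\mathbb E\,w(Y)^{-q}$ is finite throughout the class exactly when $\int_0^1w^{1-q}<\infty$. The two conditions are therefore moments of order $(2s+1)/(s+1)$ and $2$. The required order jumps at $a=s/(s+1)$ and takes no intermediate value.

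2) The processes used in the lower bounds are $\beta$-mixing at the rate in (C4), and each $X_i$ is independent of $\mathcal F_{i-1}$. The loss is thus not caused by a dependent design.

3) In the two laws that give the bound $d_n$, the function $p(u,\cdot)$ is a linear combination of $1$, $y$ and $w(y)$ on $(0,1]$. For length, area or volume bias, assuming smoothness in $y$ on this interval cannot remove the term $d_n$.

### 3.2 Asymptotic normality for length biased data

In this subsection and the next, take $w(y)=y$, $s=2$, $0<x<1$ and $0<a<2/3$. Then $t_1=1$ and $m=1/t_0$.

Fix $\Lambda,\sigma>0$. Let $\mathcal Q_M$ consist of the laws in $\mathcal P_a$ for which $p(x,0):=\lim_{y\downarrow0}p(x,y)$ exists, $|p(x,y)-p(x,0)|\le My$ on $(0,1]$, and

$$|m(u)-m(x)-m'(x)(u-x)|\le\frac\Lambda2(u-x)^2\quad(0\le u\le1),\tag{3.1}$$

$$\sigma^2(P):=\frac{m(x)^4p(x,0)}{f_w(x)^2}=\frac{\mu\,m(x)^2f(0\mid x)}{\kappa(x)f(x)}\le\sigma^2.\tag{3.2}$$

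The variance factor $\mu\psi(x)/(\kappa(x)f(x))$ in (3.5) of CLL diverges logarithmically when $f(0\mid x)>0$, and $\sigma^2(P)$ is the coefficient of that divergence.

For a fixed $c>0$, put

$$\lambda=\frac25-\frac a{1+a},\qquad \phi_n=\Big(\frac{\sqrt\Lambda\,\sigma^2\log n}{n}\Big)^{2/5},\qquad h=\Big(\frac{2c\phi_n}{\Lambda}\Big)^{1/2},\qquad\delta=n^{-\lambda}.$$

Compute $\hat t_0$ with this $h$ and $\delta$, and let $\hat\beta$ be the slope of the local linear fit that defines $\hat t_0^+$. Set

$$\check m=\frac1{\hat t_0}+\frac{h^2\hat\beta^2}{5\,\hat t_0^{\,3}}.\tag{3.3}$$

The second term removes the bias created by taking a reciprocal. With $\delta=0$, the estimator is a local linear form of the local harmonic mean.

**Proposition 1.** *Let $P_n\in\mathcal Q_M$ satisfy $\sigma^2(P_n)\to\sigma_\infty^2$, and put $B_n=\int K(z)\{m(x+hz)-m(x)\}\,dz$. Under $P_n$,*

$$\sqrt{\frac{nh}{\log n}}\,\big(\check m-m(x)-B_n\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \frac35\lambda\sigma_\infty^2\Big).$$

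*For the untrimmed estimator, with $\delta=0$, the same holds with $2/5$ in place of $\lambda$.*

### 3.3 Sharp constant

We measure accuracy by the larger of the two one-sided error probabilities, as in Huber (1968):

$$\mathcal E_n(M)=\inf_{\tilde m_n}\sup_{P\in\mathcal Q_M}\max\Big\{P\big(\tilde m_n-m(x)>c\phi_n\big),\ P\big(\tilde m_n-m(x)<-c\phi_n\big)\Big\}.$$

**Theorem 2.** *In the setting of Section 3.2, let $\Phi$ be the standard normal distribution function and*

$$z_*=\Big(\frac{16\sqrt2\,c^{5/2}}{15\,\lambda}\Big)^{1/2}.$$

*For every $M$ we have $\limsup_n\mathcal E_n(M)\le\Phi(-z_*)$, and $\check m$ achieves this bound. Moreover,*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal E_n(M)=\Phi(-z_*).$$

**Remarks.**

1) At a given error probability, the smallest tolerance $c$ is proportional to $\lambda^{2/5}$. For large $M$, the tolerance guaranteed by the untrimmed harmonic mean can therefore be multiplied by

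$$\Big(\frac{2-3a}{2+2a}\Big)^{2/5},$$

and by nothing smaller in the limit. This factor tends to $1$ as $a\to0$ and to $0$ as $a\to2/3$.

2) The Taylor class (3.1) and its parabolic least favourable function come from Donoho and Liu (1991) and Fan (1993). A logarithmic variance whose constant can be lowered also occurs in Wicksell's problem (Groeneboom and Jongbloed (1995)). Here the possible reduction is determined by the mixing exponent.

3) All statements concern error probabilities, and the estimators use $s$, $a$ and the constants of the class. We do not treat mean squared error, adaptation, or weights that depend jointly on $x$ and $y$.

## 4 Examples

Take $s=2$ and $w(y)=y^k$. The orders below follow by evaluating the integrals in (5.5) and (5.6).

### 4.1 i.i.d. case

The minimax rate is

$$r_n\asymp\begin{cases}n^{-2/5},&0\le k<3/2,\\ n^{-2/5}(\log n)^{3/5},&k=3/2,\\ n^{-1/(k+1)},&k>3/2.\end{cases}$$

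The variance of $1/w(Y)$ can be infinite as soon as $k\ge1$. For $1\le k<3/2$, the response-dependent bandwidth in (2.4) prevents any loss in rate.

### 4.2 Dependent data case

For $a\ge2/3$ the rates are those of Section 4.1. For $0\le a<2/3$, we have $d_n=O(n^{-2/5})$ if $k<1$, and

$$d_n\asymp\Big(\frac{\log n}n\Big)^{2/5}\quad(k=1),\qquad d_n\asymp n^{-\frac{2(1+ka)}{(2k+3)(1+a)}}\quad(k>1).$$

For $k\ge1$, dependence thus slows the minimax rate exactly when $a<a_*$. Here $a_*=2/3$ for $1\le k\le3/2$, and $a_*=1/(2k^2-3)$ for $k\ge3/2$.

| Sampling | $a_*$ | Rate for $a\ge a_*$ | Rate for $a<a_*$ |
|---|---|---|---|
| Length biased | $2/3$ | $n^{-2/5}$ | $(\log n/n)^{2/5}$ |
| Area biased | $1/5$ | $n^{-1/3}$ | $n^{-2(1+2a)/(7+7a)}$ |
| Volume biased | $1/15$ | $n^{-1/4}$ | $n^{-2(1+3a)/(9+9a)}$ |

## 5 Proofs

Trimming destroys the martingale property, but leaves a conditional mean of order $\delta$ only. Lemmas 1–3 show that this defect costs $\rho_n\delta$. Lemmas 4 and 5 apply them to the estimator, and Lemma 6 constructs the processes for the lower bounds. Let $\|\cdot\|_q$ denote the $L^q$ norm. We use three classical inequalities.

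- If $|\varsigma|\le1$ is $\mathcal F_0$-measurable and $T$ depends on $(Z_j)_{j\ge q}$, then $|\mathrm{Cov}(\varsigma,T)|\le\min\{4\alpha(q)\|T\|_\infty,\ 8\alpha(q)^{1/2}\|T\|_2\}$ (Hall and Heyde (1980), Appendix III).
- If complex variables $T_1,\dots,T_N$ of modulus at most $1$ depend on successive time blocks at distance at least $q$, then $|\mathbb E\prod T_l-\prod\mathbb ET_l|\le16(N-1)\alpha(q)$ (Volkonskii and Rozanov (1959)).
- Martingale differences $\eta_i$ satisfy $\mathbb E(\sum\eta_i)^4\le C\,\mathbb E\{\sum\mathbb E(\eta_i^2\mid\mathcal F_{i-1})\}^2+C\sum\mathbb E\eta_i^4$ (Hall and Heyde (1980), Theorem 2.12).

In Lemmas 1–3, assume (C4) with $0\le a<1$, and let $\xi_i=\xi(Z_i)$ satisfy

$$\mathbb E\xi_i=0,\qquad\mathbb E\xi_i^2\le v^2,\qquad|\mathbb E(\xi_i\mid\mathcal F_{i-1})|\le\tau.\tag{5.1}$$

Write

$$S_q=\sum_{i=1}^q\xi_i,\qquad A_q=\sum_{i=1}^q\mathbb E(\xi_i\mid\mathcal F_{i-1}),\qquad W_q=S_q-A_q,\qquad\tau_q=\tau q^{(1-a)/2}.$$

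Note that

$$(n\rho_n)^{1+a}=n,\qquad(n\rho_n)^{1-a}=n\rho_n^2.\tag{5.2}$$

**Lemma 1.** *For all $q\ge1$, we have $\mathbb EA_q^2\le Cq(\tau_q^2+\tau_qv)$ and $\mathbb ES_q^2\le Cq(v^2+\tau_q^2)$.*

**Proof of Lemma 1.** Fix $l\ge1$ and let $T=S_{2l}-S_l$. Let $T'$ be the point of $[-l\tau,l\tau]$ nearest to $T$. This interval contains $A_{2l}-A_l$, so

$$\|T-T'\|_2\le\|W_{2l}-W_l\|_2\le v\sqrt l.$$

Both $T'$ and $T-T'$ are functions of $Z_{l+1},\dots,Z_{2l}$. With $\varsigma$ the sign of $\mathbb E(T\mid\mathcal F_0)$, the covariance inequalities give

$$\|\mathbb E(T\mid\mathcal F_0)\|_1=\mathrm{Cov}(\varsigma,T')+\mathrm{Cov}(\varsigma,T-T')\le C\big(\tau l^{1-a}+vl^{(1-a)/2}\big).$$

Let $L$ be a power of $2$ and $\Delta_L=\mathbb E(S_L\mid\mathcal F_0)=\mathbb E(A_L\mid\mathcal F_0)$. Summing over $l=1,2,4,\dots,L/2$ and using $|\Delta_1|\le\tau$, we get $\|\Delta_L\|_1\le C(\tau L^{1-a}+vL^{(1-a)/2})$. Since $|\Delta_L|\le L\tau$,

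$$\|\Delta_L\|_2^2\le CL(\tau_L^2+\tau_Lv).$$

We now use the doubling argument of Peligrad and Utev (2005). By stationarity and conditioning on $\mathcal F_L$, we have $\|A_{2L}\|_2^2\le2\|A_L\|_2^2+2\|A_L\|_2\|\Delta_L\|_2$. Hence

$$\frac{\|A_{2L}\|_2}{\sqrt{2L}}\le\frac{\|A_L\|_2}{\sqrt L}+\frac{\|\Delta_L\|_2}{2\sqrt L}.$$

Since $\|A_1\|_2\le\tau$ and $\tau_L$ grows geometrically along powers of $2$, the first bound follows when $q$ is such a power. The binary expansion of $q$ and the triangle inequality extend it to all $q$. The second bound follows from $\mathbb EW_q^2\le qv^2$. $\square$

**Lemma 2.** *For $T\ge1$, we have $P\big(|S_n|>T(v\sqrt n+n\rho_n\tau)\big)\le C/T$.*

**Proof of Lemma 2.** Put $V=v\sqrt n+n\rho_n\tau$ and $q=\lceil Tn\rho_n\rceil$. Cut $\{1,\dots,n\}$ into blocks of length $q$, the last possibly shorter. By Lemma 1 and (5.2), the variances of the block sums add up to at most $CTV^2$. Also $(n/q)\alpha(q)\le M/T$.

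Let $S'$ be the sum over the odd blocks. The Volkonskii–Rozanov inequality gives

$$|1-\mathbb Ee^{\mathrm izS'}|\le C/T+CTV^2z^2.$$

Apply $P(|S'|>2/z_0)\le z_0^{-1}\int_{-z_0}^{z_0}|1-\mathbb Ee^{\mathrm izS'}|\,dz$ with $z_0=4/(TV)$. This yields $P(|S'|>TV/2)\le C/T$. The even blocks are handled in the same way. $\square$

**Lemma 3.** *Let $0<a<1$, and let $\xi$ and the law depend on $n$. Suppose that $\mathbb E\xi_i^2=v^2>0$, $\mathbb E(\xi_i^2\mid\mathcal F_{i-1})\le Cv^2$, $\|\xi\|_\infty=o(v\sqrt n)$ and $\rho_n\tau=o(v/\sqrt n)$. Then $S_n/(v\sqrt n)\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

**Proof of Lemma 3.** Put $q=\lceil T_nn\rho_n\rceil$ and $Q=\lceil T_n^2n\rho_n\rceil$. By (5.2), we can let $T_n\to\infty$ so slowly that $Q=o(n)$ and $\tau_Q=o(v)$. Alternate blocks of lengths $Q$ and $q$. By Lemma 1, the final incomplete stretch has variance $O(Qv^2)=o(nv^2)$.

Since $(n/q)\alpha(q)\to0$, the long block sums can be replaced by independent copies when finding the limit of their total. The same holds for the short block sums. The latter have total variance $O(nqv^2/Q)=o(nv^2)$, so they are negligible.

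It remains to consider $N\sim n/Q$ independent copies of $W_Q+A_Q$. The copies of $A_Q$ are centred and have total variance $o(nv^2)$, by Lemma 1. Since $\tau=o(v)$, we have $\mathbb EW_Q^2\sim Qv^2$. Finally,

$$\frac{N\,\mathbb EW_Q^4}{n^2v^4}\le C\Big(\frac Qn+\frac{\|\xi\|_\infty^2}{nv^2}\Big)\to0,$$

and Lyapunov's theorem applies. $\square$

Conditions (C1) and (C2) imply $f_w\ge1/M$ on $[0,1]$, $|f_w|_s\le C$, $t_0\ge c_0$, $|t_j^+|_s\le C$ and $|t_j^-|_s\le C\delta$. They also bound the conditional density of $X_i$ from above.

**Lemma 4.** *Let $0\le a<1$, $h\to0$ and $nh\to\infty$, and put $H(\delta)=1+\int_\delta^1w^{-1}$. Over $\mathcal P_a$,*

$$\hat t_j^+-t_j^+(x)=O_{\mathbb P}\Big(h^s+\sqrt{H(\delta)/(nh)}+\rho_n\delta\Big).$$

**Proof of Lemma 4.** Let $z_i=(X_i-x)/h$, $\mathbf z_i=(1,z_i,\dots,z_i^{s_0})^\top$ and $\Gamma_n=(nh)^{-1}\sum K(z_i)\mathbf z_i\mathbf z_i^\top$. Replacing each summand by its conditional mean given $\mathcal F_{i-1}$ changes $\Gamma_n$ by a martingale term of order $O_{\mathbb P}((nh)^{-1/2})$. The resulting matrix has smallest eigenvalue at least $c_0$, by (C2), because one half of the window lies in $[0,1]$. Thus $\Gamma_n^{-1}=O_{\mathbb P}(1)$.

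Let $\mathcal R$ be $t_j^+$ minus its Taylor polynomial of degree $s_0$ at $x$. The error in the fitted coefficients of $1,z,\dots,z^{s_0}$ is

$$\Gamma_n^{-1}\Big\{\frac1{nh}\sum_{i=1}^nK(z_i)\mathbf z_i\mathcal R(X_i)+\frac1n\sum_{i=1}^n\boldsymbol\xi_i\Big\},\tag{5.3}$$

where

$$\boldsymbol\xi_i=\frac{K(z_i)\mathbf z_i}{h}\Big(\frac{Y_i^jI\{Y_i>\delta\}}{w(Y_i)}-t_j^+(X_i)\Big).$$

The first average is $O_{\mathbb P}(h^s)$. Each coordinate of $\boldsymbol\xi_i$ is centred, with variance at most $CH(\delta)/h$. By (C3),

$$\mathbb E(\boldsymbol\xi_i\mid\mathcal F_{i-1})=-\mathbb E\Big[\frac{K(z_i)\mathbf z_i}{h}\Big(\frac{Y_i^jI\{Y_i\le\delta\}}{w(Y_i)}-t_j^-(X_i)\Big)\,\Big|\,\mathcal F_{i-1}\Big].\tag{5.4}$$

By (C2), the right side is bounded by $C\delta$. Lemma 2 with $\tau=C\delta$ completes the proof. $\square$

**Lemma 5.** *Let $0\le a<1$. Over $\mathcal P_a$, we have $\hat t_j^--t_j^-(x)=O_{\mathbb P}(r_n+\rho_n\delta)$.*

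**Proof of Lemma 5.** Put $N_j=\int_0^\delta y^jp(x,y)\,dy$, so that $N_j\le M\delta$ and $t_j^-(x)=N_j/f_w(x)$. A value $y$ with $b(y)<1$ contributes a bias at most $Cb(y)^s$. An omitted value contributes at most $M$. By (2.2),

$$|\mathbb E\hat N_j-N_j|\le C\int_0^1\min\{1,b(y)^s\}\,dy=Cr_n.$$

Since $1/w=nr_nb^{s+1}$, a summand in (2.4) has second moment at most

$$C\int_0^1\frac{I\{b<1\}}{wb}\,dy=Cnr_n\int_0^1b^sI\{b<1\}\,dy\le Cnr_n^2.$$

Its conditional mean is bounded by $C\delta$, by (C2). After centring, Lemma 2 gives $\hat N_j-N_j=O_{\mathbb P}(r_n+\rho_n\delta)$.

The same lemma with $\tau=C$ gives $\hat f-f_w(x)=O_{\mathbb P}(\nu_n+\rho_n)$. The claim now follows from

$$|\hat t_j^--t_j^-(x)|\le M|\hat N_j-N_j|+M^2N_j|\hat f-f_w(x)|.\qquad\square$$

The lower bounds rest on a rare hidden state, a familiar source of slow mixing (see Davydov (1973)). We choose it to cancel the rough part of a perturbation while preserving (C3).

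Let $0\le a<1$. Let $p_*$ be bounded and bounded away from zero on $(0,1]$, and zero elsewhere, with $\int wp_*=1$. Let $\Pi$ be the orthogonal projection in $L^2(p_*\,dy)$ onto the span of $1$, $y$ and $w$. This space has a finite orthonormal basis of bounded functions, so $\|\Pi g\|_\infty\le C\int_0^1|g|$.

Take bounded functions $G(u)$ and $g(y)$ with $\int_0^1G\cdot\int gwp_*=0$. For $0<\varepsilon\le1/2$, put $\theta=\varepsilon\rho_n$ and

$$D^0(u,y)=G(u)g(y),\qquad D^1(u,y)=G(u)\Big\{g(y)+\frac{\Pi g(y)-g(y)}{\theta}\Big\}.$$

Both functions are bounded by $C\|G\|_\infty\|g\|_\infty/\theta$. Assume that this is at most $1/2$.

Let $(J_i)$ be the stationary Markov chain on $\{0,1\}$ which at each step is redrawn from the Bernoulli$(\theta)$ law with probability $1/L$, where $L=n\rho_n$, and otherwise stays in place. Given the chain, let the $Z_i$ be independent with densities $wp_*(1+D^{J_i})$.

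**Lemma 6.** *The process $(Z_i)$ has the following properties.*

*a) Its marginal density is $wp$, with $p=p_*(1+G\,\Pi g)$. Its regression function is that of $p_*(1+D^0)$.*

*b) Condition (C3) holds, and $X_i$ is independent of $\mathcal F_{i-1}$.*

*c) Its $\beta$-mixing coefficients satisfy $\beta(q)\le2\theta e^{-q/L}\le2\varepsilon q^{-a}$.*

*d) With probability at least $1-2\varepsilon$, we have $J_1=\dots=J_n=0$.*

**Proof of Lemma 6.** We have $(1-\theta)D^0+\theta D^1=G\,\Pi g$. Moreover, $D^1(u,\cdot)-D^0(u,\cdot)$ is orthogonal to $1$, $y$ and $w$. Hence the integrals in $y$ of these three functions against $p_*(1+D^j)$ are the same for $j=0$ and $j=1$.

These integrals determine $f_w(u)$, $t_0(u)$ and $t_1(u)$. This shows that both conditional densities integrate to one, and it proves a). Conditioning first on the whole chain proves b).

The $\beta$-mixing coefficients of $(Z_i)$ are at most those of $(J_i)$, which equal $2\theta(1-\theta)(1-1/L)^q$. Now c) follows from $\theta=\varepsilon L^{-a}$ and $e^{-z}\le z^{-a}$. The complement of the event in d) has probability at most $\theta(1+n/L)\le2\varepsilon$. $\square$

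**Proof of Theorem 1. Part (i).** If $a\ge s/(s+1)$, then $d_n\le\rho_n\le\nu_n\le Cr_n$, so $R_n\asymp r_n$. The classes decrease in $a$ and contain the i.i.d. laws. It therefore suffices to treat $a\le s/(s+1)$.

Since $R_n\ge d_n$, the right side of (2.3), evaluated at $R_n$, is at most $R_n$. With the tuning (2.5), this reads

$$\rho_n\delta+\frac1{nhR_n}\int_\delta^1\frac{dy}{w(y)}\le R_n.$$

Also $nhR_n^2\ge c_0$, because $\nu_n=O(R_n)$. Thus $\rho_n\delta\le R_n$ and $H(\delta)\le CnhR_n^2$. Lemmas 4 and 5 give $\hat t_j-t_j(x)=O_{\mathbb P}(R_n)$. The result follows from $t_0(x)\ge c_0$ and $R_n\to0$.

**Part (ii).** Take $p_*=1/\bar w$ on $(0,1]$. The i.i.d. law $P_0$ with $p=p_*$ belongs to the class and has $m=1/2$.

Choose a smooth even function $B$ with $B(0)=1$ and $\int_0^\infty B=0$, supported in $[-b_0,b_0]$. Here $b_0=\min(x,1-x)$ if $0<x<1$, and $b_0=1$ otherwise. Then $\int_0^1B((u-x)/h)\,du=0$ for all $h\in(0,1]$. For a small $\eta>0$, we use one of two perturbations.

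*First perturbation.* Use it for the i.i.d. class, and whenever $a\ge s/(s+1)$ or $r_n\ge d_n$. Let $A(y)$ be the integrand in (2.2). Take $J_i\equiv0$ and

$$D^0=D^1=\eta A(y)B\Big(\frac{u-x}{A(y)^{1/s}}\Big)I\{y\le1/4\}.$$

Then $|D^0(\cdot,y)|_s\le C\eta$. Since $A^{1+1/s}w\le1/(nr_n)$ and $\int_0^1A=r_n$,

$$\iint w(D^0)^2\le C\eta^2\int_0^1A^{2+1/s}w\le C\eta^2/n.$$

As $A$ is nonincreasing, $\int D^0(x,y)\,dy\ge\eta r_n/4$.

*Second perturbation.* In the remaining case, apply Lemma 6 with $\varepsilon=\eta$ and

$$G(u)=B\Big(\frac{u-x}{d_n^{1/s}}\Big),\qquad g(y)=\eta^2\min\Big\{\rho_n,\ \frac1{nd_n^{1+1/s}w(y)}\Big\}I\{y\le1/4\}.$$

Here $\|g\|_\infty\le\eta\theta$, so $\|D^j\|_\infty\le C\eta$. By (2.3) and monotonicity, $\eta^2d_n/4\le\int g\le\eta^2d_n$. Since $|G|_s\le C/d_n$, the perturbation of the marginal density satisfies $|G|_s\|\Pi g\|_\infty\le C\eta^2$. Finally,

$$\iint w(D^0)^2\le Cd_n^{1/s}\,\frac{\eta^2}{nd_n^{1+1/s}}\int g\le C\eta^2/n.$$

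In both cases the resulting law $P_1$ satisfies (C1)–(C4) when $\eta$ is small. For (C2), note that the density given the past is a mixture of densities lying between $wp_*/2$ and $3wp_*/2$.

The function $D^0(x,\cdot)$ is nonnegative, is supported in $(0,1/4]$, and has integral at least $c_0\eta^2R_n$. Under $P_1$, therefore,

$$\frac12-m(x)=\frac{\int(1/2-y)D^0(x,y)\,dy}{1+\int D^0(x,y)\,dy}\ge c_0\eta^2R_n.$$

Given $J_1=\dots=J_n=0$, the sample is i.i.d., with $\chi^2$-divergence at most $C\eta^2/n$ per observation from $P_0$. The total variation distance between the two laws of the sample is thus at most

$$2\eta+\tfrac12\big(e^{C\eta^2}-1\big)^{1/2}\le\tfrac12$$

for a small fixed $\eta$. Any test between them errs with probability at least $1/4$ under one of them. Applying this to the test that selects the value of $m(x)$ nearer to $\tilde m_n$ proves (ii). For the i.i.d. class, read $r_n$ for $R_n$ here and below.

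**Part (iii).** Let $\eta_l=\eta_02^{-l}$ with $\eta_0$ small. Choose $n_l\uparrow\infty$ with $\epsilon_{n_l}/\eta_l^2\to0$. Let $(J^{(l)},D_l^0,D_l^1)$ be the perturbation of part (ii) for $(n_l,\eta_l)$, with the chains independent. For $\omega\in\{0,1\}^{\mathbb N}$, let $P_\omega$ make the $Z_i$ independent given the chains, with densities

$$wp_*\Big(1+\sum_l\omega_lD_l^{J_i^{(l)}}\Big).$$

The bounds on sup norms, Hölder norms and $\beta$-mixing coefficients add over $l$. The summed mixing bounds tend to zero by dominated convergence, so the process is ergodic. The proof of Lemma 6 b) is unchanged. Hence $P_\omega\in\mathcal P_a$, and $m(x)\ge3/8$ for every $\omega$ if $\eta_0$ is small.

Switch $\omega_l$ from $0$ to $1$. As in part (ii), this lowers $m(x)$ by at least $c_0\eta_l^2R_{n_l}$. Conditioning on all the chains, and using that the densities are at least $wp_*/2$, shows that the law of the first $n_l$ observations moves by at most $1/2$ in total variation.

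Now average over independent fair bits $\omega_l$. For all large $l$,

$$\int P_\omega\big(|\tilde m_{n_l}-m(x)|\ge\epsilon_{n_l}R_{n_l}\big)\,d\omega\ge\frac14.$$

The reverse Fatou lemma provides an $\omega$ for which the upper limit of these probabilities is at least $1/4$. $\square$

**Proof of Corollary 1.** Equations (2.2) and (2.3) can be rewritten as

$$(r_n/\nu_n)^{(2s+1)/(s+1)}=\int_0^1\min\{nr_n,\ 1/w\}^{s/(s+1)}\,dy,\tag{5.5}$$

$$(d_n/\nu_n)^{(2s+1)/s}=\int_0^1\min\{\rho_nnd_n^{1+1/s},\ 1/w\}\,dy.\tag{5.6}$$

Since $nr_n\to\infty$, the right side of (5.5) tends to $\int_0^1w^{-s/(s+1)}$, finite or not. As $R_n\asymp r_n$ for $a\ge s/(s+1)$, this proves (i).

If $\int_0^1w^{-1}<\infty$, both right sides are bounded. Suppose instead that this integral diverges and that $a<s/(s+1)$, so that $\rho_n/\nu_n\to\infty$. Replace $d_n$ in (5.6) by $T\nu_n$, for a fixed $T$. The truncation level becomes $T^{1+1/s}\rho_n/\nu_n$, so the right side diverges while the left side is constant. By the monotonicity in (2.3), $d_n>T\nu_n$ for large $n$. This proves (ii). $\square$

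**Proof of Proposition 1.** Write $t=t_0$, and let $m$ and $m'$ denote values at $x$. We have

$$h^2\asymp\sqrt{\log n/(nh)}\asymp\phi_n,\qquad r_n\asymp\rho_n\delta=n^{-2/5}=o(\phi_n).$$

Lemma 5 gives $\hat t_0^--t_0^-(x)=o_{\mathbb P}(\phi_n)$.

Lemma 2 and $\rho_n\to0$ give $\Gamma_n=f_w(x)\,\mathrm{diag}(1,1/5)+o_{\mathbb P}(1)$. They also show that the first average in (5.3) is within $o_{\mathbb P}(h^2)$ of its mean. The whole vector (5.3) is $O_{\mathbb P}(h^2)$. Since $|t_0^-|_2\le C\delta\to0$, we obtain $\hat\beta=t'(x)+o_{\mathbb P}(1)$ and

$$\hat t_0-t(x)=\int K(z)\{t(x+hz)-t(x)\}\,dz+\frac{S_n}{nf_w(x)}+o_{\mathbb P}(\phi_n),$$

where $S_n$ is the sum of the first coordinates $\xi_i$ of the $\boldsymbol\xi_i$.

Expanding $t=1/m$ shows that the integral equals $-B_n/m^2+h^2m'^2/(5m^3)+O(h^3)$. Because $t'(x)^2/t(x)^3=m'^2/m$, the correction in (3.3) cancels the contribution of the second term. Hence

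$$\check m-m(x)-B_n=-\frac{m^2S_n}{nf_w(x)}+o_{\mathbb P}(\phi_n).\tag{5.7}$$

In the window, $p(u,y)=p(x,0)+O(y+h)$ for $y\le1$. With $\int K^2=3/5$, this gives

$$\mathbb E\xi_i^2=\frac3{5h}\,p(x,0)\log(1/\delta)+O(1/h).$$

By (5.4), we may take $\tau=C\delta$. If $\sigma_\infty=0$, Lemma 2 gives $S_n/n=o_{\mathbb P}(\phi_n)$. Otherwise $v^2:=\mathbb E\xi_i^2\asymp(\log n)/h$, and the conditional second moments are $O(v^2)$ by (C2). Moreover,

$$\frac{\|\xi\|_\infty^2}{nv^2}\le\frac{C}{nh\delta^2\log n}\to0.\tag{5.8}$$

Lemma 3, (5.7) and (3.2) prove the first claim.

For the untrimmed estimator, define an auxiliary $\delta$ by $nh\delta^2=(\log n)^{-1/2}$. The probability that the window contains a response below $\delta$ is $O(nh\delta^2)=o(1)$. With probability tending to one, the untrimmed fit therefore equals the fit trimmed at $\delta$. Also $t_0^-(x)=O(\delta)=o(\phi_n)$, and (5.8) still holds. The same argument applies, now with $\log(1/\delta)\sim\frac25\log n$. $\square$

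**Proof of Theorem 2. Upper bound.** By (3.1), $|B_n|\le\Lambda h^2/10=c\phi_n/5$. A direct computation gives

$$\frac{(4c\phi_n/5)^2\,nh}{(3/5)\lambda\sigma^2\log n}=z_*^2.$$

Every sequence in $\mathcal Q_M$ has a subsequence along which $\sigma^2(P_n)$ converges to a limit at most $\sigma^2$. Along it, Proposition 1 bounds both error probabilities of $\check m$ by $\Phi(-z_*)+o(1)$. This proves the uniform bound.

**Lower bound.** Fix $c<c_1<c_2$ and $0<\sigma_1<\sigma$. Choose a positive Lipschitz function $p_*$ on $[0,1]$ with

$$\int yp_*=1,\qquad m_*^4p_*(0)=\sigma_1^2,\qquad\text{where } m_*=1\Big/\!\int p_*.$$

To obtain one, interpolate linearly from a value $T>0$ at $0$ to the value $2$ at $1/(1+T)$, continue with the constant $2$, and normalize. The quantity $m_*^4p_*(0)$ is continuous in $T$ and tends to $0$ and $\infty$ at the two ends.

By rounding the corners of $(1-z^2)_+$, choose a smooth, even, compactly supported $B$ with $(1-z^2)_+\le B\le1$ and with $\int B^2$ as close to $16/15$ as desired. Put

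$$h_1=(2c_2\phi_n/\Lambda)^{1/2},\qquad G(u)=B\Big(\frac{u-x}{h_1}\Big),\qquad\delta_1=n^{-\lambda}\log n,$$

$$g(y)=\zeta\Big(\frac{I\{y\ge\delta_1\}}{y}-\int_{\delta_1}^1p_*\Big).$$

Then $\int ygp_*=0$, and

$$\int gp_*\sim\zeta p_*(0)\lambda\log n,\qquad\int yg^2p_*\sim\zeta^2p_*(0)\lambda\log n.$$

Choose $\zeta$ so that $m_*^2\int gp_*=c_1\phi_n$. Let $P_\pm$ be the laws of Lemma 6 for $(\pm G,g)$ and $\varepsilon=1/\log n$. The construction is valid for large $n$, since $\|g\|_\infty=O(\rho_n(\log n)^{-8/5})=o(\theta)$. The regression functions are

$$m_\pm(u)=\Big(\frac1{m_*}\pm\frac{c_1\phi_n}{m_*^2}G(u)\Big)^{-1}.$$

They satisfy $m_\pm'(x)=0$ and $|m_\pm(u)-m_\pm(x)|\le(1+o(1))c_1\phi_n(u-x)^2/h_1^2$. Hence (3.1) holds for large $n$, because $c_1<c_2$.

The function $\Pi g$ is affine in $y$ and of order $\phi_n$, while $|G|_2=O(1/\phi_n)$. Also $\sigma^2(P_\pm)\to\sigma_1^2$. Thus $P_\pm\in\mathcal Q_M$ for all large $n$, once $M$ exceeds a constant independent of $n$.

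For large $n$, we have $m_-(x)-m_+(x)>2c\phi_n$. Comparing an estimator with the midpoint of these two values shows that $2\mathcal E_n(M)$ is at least the smallest sum of errors of a test between $P_+$ and $P_-$. By Lemma 6 d), we may replace these laws, at a cost $o(1)$, by the i.i.d. laws with densities $yp_*(1\pm D)$, where $D=Gg$.

Now $\|D\|_\infty\to0$, $\iint Dyp_*=0$ and

$$n\iint D^2yp_*\longrightarrow z_1^2:=\frac{\sqrt{2c_2}\,c_1^2\,\sigma^2}{\lambda\,\sigma_1^2}\int B^2.$$

Since $\log\frac{1+D}{1-D}=2D+O(|D|^3)$, Lindeberg's theorem shows that the log-likelihood ratio converges to $\mathcal N(\pm2z_1^2,4z_1^2)$ under the two laws. By the Neyman–Pearson lemma, the smallest sum of errors tends to $2\Phi(-z_1)$.

Hence $\liminf_n\mathcal E_n(M)\ge\Phi(-z_1)$ for all large $M$. Letting $c_1,c_2\downarrow c$, $\sigma_1\uparrow\sigma$ and $\int B^2\downarrow16/15$ gives $z_1\to z_*$, which finishes the proof. $\square$
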